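\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{Differentially Private Tensor Decomposition without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor decomposition is often applied to sensitive data. The existing guarantee for decomposing a symmetric orthogonal tensor under entrywise differential privacy, due to Wang and Anandkumar, covers only the leading component, requires incoherence, and degrades quadratically with the rank. We remove all three restrictions. We give a polynomial-time $(\eps,\delta)$-private algorithm that recovers every component of weight at least $\lambda$ to error $\tilde O(1/\sqrt{\eps\lambda})$. The bound depends on the dimension only through logarithms, and not at all on the rank, the coherence or the spread of the weights. Under adversarial noise of relative size $\xi$, the error is $\tilde O(\min\{\sqrt{\alpha+\xi},\,\xi+\alpha\sqrt d\})$ with $\alpha=1/(\eps\lambda)$, and we prove that this rate is minimax optimal. No such guarantee is possible for eigenvectors of matrices. The proof rests on a perturbation bound for entropy-regularized partitions of the identity, which lets us denoise all components for the privacy cost of one.
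\end{abstract}

\section{Introduction}

Many latent variable models are learned by decomposing a moment tensor \cite{aghkt}. The basic step takes a $d\times d\times d$ tensor close to $\sum_{j=1}^k\lambda_jv_j^{\otimes3}$, with orthonormal $v_j$, and returns the pairs $(\lambda_j,v_j)$. When the entries of the tensor record the behavior of individuals, the output should be differentially private. Adding noise to every entry achieves this, but the added tensor has operator norm at least of order $\sqrt d/\eps$, which is too much in high dimension.

Wang and Anandkumar \cite{wa} showed that a noisy tensor power method avoids this dependence on $d$ for incoherent tensors. Their theorem recovers the leading component of a noiseless tensor when $\eps\lambda_{\min}=\tilde\Omega(\mu_0k^2)$, where $\mu_0\in[1,d/k]$ is the coherence. They left the other components as an open question, because deflation may destroy incoherence. The incoherence assumption comes from private matrix PCA, where it is needed: in the worst case, finding an eigenvector with spectral gap $\lambda$ requires $\eps\lambda=\Omega(\sqrt d)$.

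We show that symmetric tensors do not need it. All components of weight at least $\lambda$ can be recovered as soon as $\eps\lambda\ge\operatorname{polylog}(d/\delta)$, for every orthonormal family and every rank up to $k=d$. Neighboring tensors here differ by at most one in entrywise $\ell_1$ norm. We also determine the best possible error. If the input carries arbitrary noise whose unfolding has spectral norm at most $\xi\lambda$, then, up to logarithmic factors, the minimax error per component is
\begin{equation}\label{eq:rate}
r_*=\min\big\{\sqrt{\alpha+\xi},\ \xi+\alpha\sqrt d\big\},\qquad \alpha=\frac1{\eps\lambda}.
\end{equation}
Theorems \ref{thm:privacy} and \ref{thm:utility} attain this rate in polynomial time, and Theorem \ref{thm:lower} gives the lower bound. Without privacy the rate is $\xi$. In high dimension, privacy therefore acts like extra noise of size $1/\eps$ and then takes the square root of the error.

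The third mode of the tensor makes this possible. Large coordinates of a component $v$ can be read from a noisy copy of $v$. If instead much of $v$ lies in small coordinates, then the signs of the noisy copy give a flat vector $y$ that correlates with $v$. The matrix $T(y,I,I)$ has $v$ as an eigenvector, and because $y$ is flat it barely reacts to a change in one entry of $T$. We use this matrix to produce a copy of $v$ with half as much noise, and repeat. The main difficulty is to do this for all components without paying for composition over $k$ of them.

\subsection{Related work}

\paragraph{Private tensor methods}
The closest work is \cite{wa}, and we compare with it in Section \ref{sec:private}. Imtiaz and Sarwate \cite{is} perturb the input tensor and evaluate utility empirically. DeCarolis et al.\ \cite{lda} analyze noise injection in a spectral algorithm for topic models. Cen, Wang and Cho \cite{cwc} estimate the loading spaces of Tucker factor models under federated privacy. We know of no earlier dimension-free guarantee for arbitrary orthogonal tensors.

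\paragraph{Private matrix eigenvectors}
Hardt and Roth \cite{hr} proved upper and lower bounds in terms of coherence, and Hardt and Price \cite{hp} sharpened the analysis of the noisy power method. Recent algorithms depend only on the coherence of the leading singular space \cite{dn}, or adapt to the coherence \cite{lnen}. Section \ref{sec:lower} recalls why a spectral gap alone is not enough for matrices.

\paragraph{Techniques}
The stability of regularized semidefinite programs has been used for privacy in \cite{ekkl,chen}. Our program is different: its constraint makes the sensitivity independent of the number of matrix variables. Decomposition by random contraction, with noise measured on an unfolding, comes from \cite{mss,ss}. We break ties with the exponential shifts of Miller, Peng and Xu \cite{mpx}, and finish with hard thresholding \cite{dj}.

\subsection{Notation and Preliminaries}

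Tensors are real, symmetric and of size $d\times d\times d$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|T\|_1=\sum_{abc}|T_{abc}|$. The $d\times d^2$ unfolding of $T$ is $T_{(1)}$. Put
\[
\|T\|_\flat=\|T_{(1)}\|,\qquad |T|=(T_{(1)}T_{(1)}^\top)^{1/2},\qquad T[x]=T(x,I,I)=\sum_{abc}T_{abc}\,x_a\,e_be_c^\top .
\]
Then $\|T[x]\|_F\le\|T\|_\flat\|x\|$ and $\|T\|_\flat\le\|T\|_F\le\|T\|_1$. Also, $\|T\|_\flat$ is at most $\sqrt d$ times the tensor operator norm. For a tuple of matrices $K=(K_i)$, let $\|K\|_F^2=\sum_i\|K_i\|_F^2$.

The map $\clip_\tau$ truncates each coordinate of a vector to $[-\tau,\tau]$. The map $\Pi$ truncates the singular values of a matrix at $1$. Both are Euclidean projections onto convex sets, so both are $1$-Lipschitz.

Throughout, $0<\eps\le1$, $0<\delta\le1/2$ and $L=\ln(4d/\delta)$. The letters $c,C$ denote positive absolute constants. The letter $A$ denotes a large absolute constant that is fixed last, and $c,C$ never depend on it. The notation $\tilde O$ hides powers of $L$.

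We work with real arithmetic and exact sampling. The convex programs below can be solved in time polynomial in the input size and in the logarithm of the inverse accuracy. We treat their solutions as exact, since errors of size $(\eps\alpha/d)^C$ affect only constants.

\section{Perturbation Analysis for Gibbs Measurements}\label{sec:gibbs}

Given symmetric matrices $H_0,\dots,H_n$, we would like to divide $\R^d$ among them so that each direction goes to the matrix that is largest on it. The following definition does this smoothly, even when the matrices do not commute.

\begin{defn}[Gibbs measurement]
Let $(X_0,\dots,X_n)$ be the unique maximizer of
\[
\sum_{i=0}^n\big(\tr(H_iX_i)-\tr(X_i\ln X_i)\big)\quad\text{subject to}\quad X_i\succeq0,\quad\sum_{i=0}^nX_i=I .
\]
The \emph{Gibbs measurement} of $(H_i)$ is the tuple $K=(K_i)$ with $K_i=X_i^{1/2}$.
\end{defn}

\begin{thm}[Stability]\label{thm:gibbs}
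Let $K$ and $K'$ be the Gibbs measurements of $(H_i)$ and $(H_i')$, and let $D_i=H_i-H_i'$.
\begin{enumerate}
\item[(a)] $\|K-K'\|_F\le\frac14\big(\sum_i\|D_i(K_i+K_i')\|_F^2\big)^{1/2}$.
\item[(b)] If $\|D_i\|\le2$ for all $i$, then $\|K-K'\|_F^2\le\sum_i\|D_iK_i'\|_F^2$.
\item[(c)] If the $H_i$ commute, then $K_i^2=e^{H_i}(\sum_je^{H_j})^{-1}$.
\end{enumerate}
\end{thm}

\begin{cor}[Sensitivity]\label{cor:sens}
Fix vectors $y_1,\dots,y_n$, reals $a_1,\dots,a_n$ and $t,\zeta\ge0$. Let $K(T)$ be the Gibbs measurement of $H_0=0$ and $H_i=t(T[y_i]-\zeta|T|+a_iI)$. For all tensors $T,T'$,
\[
\|K(T)-K(T')\|_F\le\frac t2\Big(\max_i\|y_i\|_\infty+\sqrt2\,\zeta\Big)\|T-T'\|_1 .
\]
\end{cor}

Both statements are proved in Appendix \ref{app:gibbs}.

\paragraph{Implications}
The bound in Corollary \ref{cor:sens} does not involve $n$ or $d$, and it assumes nothing about $T$. A change in one entry $T_{abc}$ perturbs all $n$ matrices. However, the $i$th perturbation is weighted by $\|K_ie_c\|$, and the squares of these weights sum to one. This is why the rank does not enter our privacy cost. Parts (b) and (c) of the theorem give noise tolerance, because the contractions of an orthogonal tensor commute.

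\section{Differentially Private Tensor Decomposition}\label{sec:private}

\begin{defn}[Differential privacy \cite{dr}]
Tensors $T,T'$ are \emph{neighbors} if $\|T-T'\|_1\le1$. An algorithm $\mathcal A$ is $(\eps,\delta)$-\emph{private} if $\Pr[\mathcal A(T)\in O]\le e^\eps\Pr[\mathcal A(T')\in O]+\delta$ for all neighbors $T,T'$ and all events $O$.
\end{defn}

After dividing the input by $6$, this covers the single-entry changes of \cite{wa}. It also protects a whole record $x$ with $\|x\|_1\le1$ in a sum of tensors $x^{\otimes3}$.

The algorithm is given a weight level $\lambda>0$ and a noise bound $\xi\ge0$. It is not given the rank. Privacy will hold for every input, and only utility uses the following model.

\begin{asmp}[Noisy orthogonal tensor]\label{asmp}
$T=T_0+E$, where $T_0=\sum_{j=1}^d\lambda_jv_j^{\otimes3}$, the $v_j$ are orthonormal, $\lambda_j\ge0$, and $\|E\|_\flat\le\xi\lambda$. The rank $k$ is the number of nonzero weights.
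\end{asmp}

\begin{defn}[Accuracy]
A list of vectors is \emph{$r$-accurate} if its members can be matched to distinct components $v_j$ so that matched vectors are within distance $r$, every $j$ with $\lambda_j\ge\lambda$ is matched, and no $j$ with $\lambda_j\le\lambda/2$ is matched.
\end{defn}

In the algorithm and its analysis we divide $T$ by $\lambda$. The level is then $1$, the noise satisfies $\|E\|_\flat\le\xi$, and neighbors differ in $\ell_1$ norm by at most $s=1/\lambda=\eps\alpha$.

We start from a stable, non-private decomposition, which is constructed in Appendix \ref{app:reference}. We call the indices of its columns \emph{labels}.

\begin{lem}[Reference decomposition]\label{lem:reference}
Let $s,\xi\le c$. A randomized polynomial-time algorithm maps any tensor $T$ to a $d\times2d$ matrix $\tilde V$ with the following properties.
\begin{enumerate}
\item[(a)] $\|\tilde V\|\le7$, and every column $\tilde v_l$ has norm at most $1$.
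\item[(b)] If $\|T-T'\|_F\le s$, the two outputs can be coupled so that $\|\tilde V-\tilde V'\|_F\le Cs$ with probability at least $1-\delta/4$.
\item[(c)] Under Assumption \ref{asmp}, with probability at least $1-\delta/8$, the nonzero columns form a $C(\xi+s)$-accurate list after normalization, and the columns matched to weights $\lambda_j\ge1$ have norm $1$.
\end{enumerate}
\end{lem}

Algorithm \ref{alg} uses the parameters
\begin{equation}\label{eq:params}
\eta=\sqrt{A^7L^8(\alpha+\xi)},\qquad P=AL^{3/2},\qquad\sigma=P\alpha,\qquad\nu=\frac{\eta}{AL},\qquad t=\frac{A^4L^5}{\eta}.
\end{equation}
We assume $\eta\le1$. For $0<\tau\le\sigma$ and $\zeta=P\tau/\eta$, substitution gives
\begin{equation}\label{eq:facts}
t\zeta\le\frac{\tau}{A\sigma},\qquad\zeta\le\frac{\eta}{100},\qquad tL\xi\le\frac{\eta}{A^2P},\qquad A\sigma\sqrt L+\xi\le\frac{\eta}{AP}.
\end{equation}
To \emph{release} a quantity \emph{at noise} $\tau$ means to publish it after adding independent $\mathcal N(0,\tau^2)$ noise to each coordinate. Each pass through the inner loop is a \emph{stage}, and each pass through the outer loop is a \emph{round}.

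\begin{algorithm}[t]
\caption{Private tensor decomposition by noise halving}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: tensor $T$ (already divided by $\lambda$) and the parameters \eqref{eq:params}.
\State Compute $\tilde V$ by Lemma \ref{lem:reference} and keep it secret.
\State Release $\|\tilde v_l\|$ for all $l$ at noise $\sigma$. Let $\cU$ be the set of labels with value at least $1-A\sigma\sqrt L$.
\State For $l\in\cU$, release $\|\min(|T|,4)\,\tilde v_l\|$ at noise $\sigma$. Output $\lambda$ times this value as $\hat\lambda_l$.
\State If $\xi+\alpha\sqrt d\le2\sqrt{\alpha+\xi}$, release $\tilde v_l$ at noise $\sigma$ for $l\in\cU$, output it as $\hat v_l$, and stop.\label{line:direct}
\For{$\lceil\log_2(4d/\delta)\rceil$ rounds}
\State Set $\cI\gets\cU$, and $w_l\gets\tilde v_l$ for $l\in\cI$. The matrix $W=(w_l)_{l\in\cI}$ is secret.
\For{$\tau=\sigma,\sigma/2,\dots,\sigma/2^J$, where $J=\lceil\log_2d\rceil$}
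\State \parbox[t]{0.85\linewidth}{\underline{Test}: For $l\in\cI$, release $\|w_l-\tilde v_l\|$ at noise $\sigma$. Remove $l$ from $\cI$ if the value exceeds $\eta/10$.\strut}
\State \parbox[t]{0.85\linewidth}{\underline{Exit}: For $l\in\cI$, release $\|\clip_\tau(w_l)\|$ at noise $\sigma$ as $m_l$, and then $w_l$ at noise $\tau$ as $z_l$. If $m_l<\eta$, zero the coordinates of $z_l$ of magnitude at most $2A\tau\sqrt L$, output the result as $\hat v_l$, and remove $l$ from both $\cI$ and $\cU$.\strut}
\State \parbox[t]{0.85\linewidth}{\underline{Measurement}: For $i\in\cI$, set $y_i=(\tau/m_i)\sign(z_i)$ and publish an independent exponential variable $b_i$ of mean $\nu$. Put $\zeta=P\tau/\eta$. Compute in secret the Gibbs measurement $K$ of $H_0=0$ and $H_i=t\big(T[y_i]-\zeta|T|+(b_i-\eta/8)I\big)$, $i\in\cI$.\strut}
\State \parbox[t]{0.85\linewidth}{\underline{Routing}: Release $\|K_i\tilde v_l\|$ for all $i,l\in\cI$ at noise $\sigma$. For each $l$, let $\pi(l)$ be the index $i$ with the largest value.\strut}
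\State \parbox[t]{0.85\linewidth}{\underline{Filtering}: Release the columns of $\Pi(W)$ at noise $\tau$ as $u_l$. Set $w_l\gets K_{\pi(l)}u_l$ if at most $1/(L\tau^2)$ labels are routed to $\pi(l)$, and $w_l\gets0$ otherwise.\strut}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The key step is Filtering. The vector $u_l$ is public, so the new $w_l$ depends on $T$ only through $K$, whose sensitivity is proportional to $\tau$. For most labels, $K_{\pi(l)}$ nearly fixes $v_l$ and has small Frobenius norm, so it removes the noise in $u_l$. The penalty $\zeta|T|$ keeps that Frobenius norm small however large the other weights are. A label exits once its small coordinates carry little mass. A label that fails the Test is tried again in the next round.

\begin{thm}[Privacy guarantee]\label{thm:privacy}
Algorithm \ref{alg} is $(\eps,\delta)$-private on the set of all symmetric tensors.
\end{thm}

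\begin{proof}
Let $\|T-T'\|_1\le s$. Couple the reference matrices by Lemma \ref{lem:reference}(b). At a cost of $\delta/4$, we may fix a pair with $\|\tilde V-\tilde V'\|_F\le Cs$. All later secrets are functions of the input, its reference matrix and the public transcript. Primes denote secrets computed from $T'$, $\tilde V'$ and the same transcript.

Every $i$ in the Measurement step has $m_i\ge\eta$, so $\|y_i\|_\infty\le\tau/\eta\le\zeta$. Corollary \ref{cor:sens} and \eqref{eq:facts} give
\begin{equation}\label{eq:Ksens}
\|K-K'\|_F\le2t\zeta s\le\frac{2s\tau}{A\sigma}.
\end{equation}
After Filtering, the nonzero columns of $W-W'$ are $(K_{\pi(l)}-K'_{\pi(l)})u_l$. On input $T$, we have $u_l=\bar w_l+\tau g_l$, where the $\bar w_l$ are the columns of a matrix of norm at most $1$ and the $g_l$ are fresh Gaussian vectors. Group the labels by $\pi(l)$. The terms $\bar w_l$ contribute Frobenius norm at most $\|K-K'\|_F$. The terms $\tau g_l$ contribute a centered Gaussian vector whose expected squared norm is at most $\|K-K'\|_F^2/L$, by the limit on group sizes.

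By Lemma \ref{lem:tails}(b), with probability at least $1-\delta/4$, every Filtering step therefore leaves $\|W-W'\|_F\le C\|K-K'\|_F$. On this event,
\begin{equation}\label{eq:Wsens}
\|W-W'\|_F\le Cs\tau/\sigma\quad\text{at the start of every stage with scale }\tau .
\end{equation}
In the first stage of a round this holds because $w_l=\tilde v_l$ and $\tau=\sigma$.

We now bound the change in each released quantity, taken jointly over its labels. The Test, Exit and Filtering steps release $1$-Lipschitz functions of $W$ or of $W-\tilde V_{\cI}$, so \eqref{eq:Wsens} applies. Since $\sum_iK_i'^2=I$, the Routing values change by at most $\|\tilde V\|\|K-K'\|_F+\|\tilde V-\tilde V'\|_F\le Cs$. The quantities released before the loop change by at most $Cs$, using \eqref{eq:abs} for the weights.

So in every release, the change divided by the noise level is at most $\varrho=Cs/\sigma=C\eps/(AL^{3/2})$. There are $N\le CL^2$ releases. For large $A$ we have $N\varrho^2/2+\varrho\sqrt{2N\ln(4/\delta)}\le\eps$, and Lemma \ref{lem:compose} completes the proof.
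\end{proof}

\begin{thm}[Recovery of all components]\label{thm:utility}
Suppose that Assumption \ref{asmp} holds and $\alpha+\xi\le A^{-7}L^{-8}$, where $\alpha=1/(\eps\lambda)$. Algorithm \ref{alg} runs in polynomial time. With probability at least $1-\delta$, its output is $r$-accurate with
\[
r=O\Big(L^{9/2}\min\big\{\sqrt{\alpha+\xi},\ \xi+\alpha\sqrt d\big\}\Big),
\]
and the weight matched to $v_j$ is within $O(L^2(1/\eps+\xi\lambda))$ of $\min\{\lambda_j,4\lambda\}$.
\end{thm}

The proof is in Appendix \ref{app:utility}. The following consequences are proved in Appendix \ref{app:cor}. In them, $\tilde O$ and $\tilde\Omega$ also hide logarithms of the other parameters, and each guarantee holds with probability at least $1-\delta$.

\begin{cor}\label{cor:ext}
Each of the following is achieved by a polynomial-time $(\eps,\delta)$-private algorithm.
\begin{enumerate}
\item[(a)] \emph{Weights of different sizes.} Given $\beta\ge1/\eps+\|E\|_\flat$ and $\Lambda\ge\max_j\lambda_j$, every component with $\lambda_j=\tilde\Omega(\beta)$ is recovered with
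\[
|\hat\lambda_j-\lambda_j|=\tilde O(\beta),\qquad\|\hat v_j-v_j\|=\tilde O\big(\sqrt{\beta/\lambda_j}\big).
\]
\item[(b)] \emph{Higher orders.} Fix $p\ge4$. Let $T=\sum_j\lambda_jv_j^{\otimes p}+E$ be symmetric, where every matrix unfolding of $E$ has norm at most $\xi\lambda$. Every $v_j$ with $\lambda_j\ge\lambda$ is recovered up to sign with error $\tilde O(\sqrt{\alpha+\xi})$.
\item[(c)] \emph{Incoherent tensors.} Let $E=0$, let the $k$ nonzero weights lie in $[\lambda,\kappa\lambda]$, and let every row of the $d\times k$ matrix of components have squared norm at most $\mu_0k/d$. Given these parameters, if $\eps\lambda=\tilde\Omega(\kappa^2)$, all $k$ components are recovered with error $\tilde O(\mu_0k/(\eps\lambda\sqrt d))$.
\end{enumerate}
\end{cor}

\paragraph{Comparison with the private power method}
Theorem 4.2 of \cite{wa} assumes $E=0$, a gap between the two largest weights, and $\eps\lambda_{\min}=\tilde\Omega(\mu_0k^2)$. It recovers the leading component to error $O(1/(\lambda_1\sqrt d))$. In the worst case its condition reads $\eps\lambda_{\min}=\tilde\Omega(kd)$. Theorem \ref{thm:utility} recovers all components under a polylogarithmic condition, which answers the open question of \cite{wa}. When the tensor is incoherent and its weights are comparable, Corollary \ref{cor:ext}(c) also gives the $1/\sqrt d$ error for every component.

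\section{Optimality}\label{sec:lower}

\begin{thm}[Lower bound]\label{thm:lower}
Let $1\le k\le d/2$, $\delta\le\eps/100$ and $\alpha,\xi\le1$. Suppose that an $(\eps,\delta)$-private algorithm returns an $r$-accurate list with probability at least $0.95$ whenever Assumption \ref{asmp} holds with $k$ nonzero weights, all equal to $\lambda$. Then $r\ge c\,r_*$, with $r_*$ as in \eqref{eq:rate}.
\end{thm}

The proof is in Appendix \ref{app:lower}. The hard component has one large coordinate and many small ones. For $\xi\ge\alpha$, the theorem also holds if neighbors may differ only in a single symmetrized entry, by at most one. For smaller $\xi$ the proof uses the $\ell_1$ definition.

\paragraph{Comparison with matrices}
Let $x$ be a unit vector with $x_1=0$ and all other coordinates equal to $\pm1/\sqrt{d-1}$. The positive semidefinite matrix $\lambda(I+e_1x^\top+xe_1^\top)$ has leading eigenvector $(e_1+x)/\sqrt2$ and spectral gap $\lambda$. Flipping one sign of $x$ changes the matrix by only $4\lambda/\sqrt{d-1}$ in $\ell_1$ norm. By Lemma \ref{lem:signs}, recovering the eigenvector to error $0.1$ requires $\eps\lambda\ge\sqrt{d-1}/4$. The asymmetric tensor $\lambda\,e_1\otimes e_1\otimes x$ has the same obstruction. So the dimension-free guarantee needs both symmetry and order at least three.

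\section{Conclusion}

We determined the cost of entrywise privacy for orthogonal tensor decomposition, up to logarithmic factors, and attained it in polynomial time. The cost has no polynomial dependence on dimension, rank or coherence. We did not optimize the logarithms or the degree of the running time, and both are large.

The main open problem is the case of non-orthogonal components. The usual whitening step is a matrix problem, so it cannot simply be released first. It would also be interesting to reach the rate \eqref{eq:rate} under pure differential privacy.

\appendix

\section{Proofs for Gibbs measurements}\label{app:gibbs}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
The objective is strictly concave on a compact convex set. Its maximizer is positive definite, because $-x\ln x$ has infinite slope at zero. By Lagrange multipliers, a feasible tuple is the maximizer exactly when $\ln X_i=H_i-\Gamma$ for one symmetric matrix $\Gamma$. For commuting $H_i$, the choice $\Gamma=\ln\sum_je^{H_j}$ gives (c).

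Since $\sum_i(X_i-X_i')=0$, the multipliers cancel, and
\begin{equation}\label{eq:mono}
\sum_i\ip{\ln X_i-\ln X_i',\,X_i-X_i'}=\sum_i\ip{D_i,\,X_i-X_i'}.
\end{equation}
For $x,x'>0$ we have $(x-x')(\ln x-\ln x')\ge4(\sqrt x-\sqrt{x'})^2$, because the logarithmic mean of $\sqrt x$ and $\sqrt{x'}$ is at most their arithmetic mean. Let $(x_a,p_a)$ and $(x_b',q_b)$ be the eigenpairs of $X_i$ and $X_i'$. The $i$th term on the left of \eqref{eq:mono} is
\[
\sum_{a,b}\ip{p_a,q_b}^2(x_a-x_b')(\ln x_a-\ln x_b')\ge4\sum_{a,b}\ip{p_a,q_b}^2\big(\sqrt{x_a}-\sqrt{x_b'}\big)^2=4\|K_i-K_i'\|_F^2 .
\]
The commutator of $K_i$ and $K_i'$ is antisymmetric, so it is orthogonal to $D_i$. The $i$th term on the right therefore equals $\tr\big(D_i(K_i+K_i')(K_i-K_i')\big)$. Cauchy--Schwarz gives (a).

For (b), write $K_i+K_i'=2K_i'+(K_i-K_i')$. Then (a) gives
\[
\|K-K'\|_F\le\tfrac12\Big(\sum_i\|D_iK_i'\|_F^2\Big)^{1/2}+\tfrac12\|K-K'\|_F .\qedhere
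\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sens}]
Let $\Delta=T-T'$, and let $K$ be either of the two measurements. For each triple $(a,b,c)$,
\[
\sum_{i\ge1}\|(y_i)_a\,e_be_c^\top K_i\|_F^2\le\max_i\|y_i\|_\infty^2\sum_i\|K_ie_c\|^2\le\max_i\|y_i\|_\infty^2 .
\]
The triangle inequality gives $(\sum_i\|\Delta[y_i]K_i\|_F^2)^{1/2}\le\|\Delta\|_1\max_i\|y_i\|_\infty$. For $B=|T|-|T'|$, we have $\sum_i\|BK_i\|_F^2\le\|B\|_F^2\le2\|\Delta\|_1^2$ by \eqref{eq:abs}. Insert these bounds for both measurements into Theorem \ref{thm:gibbs}(a).
\end{proof}

\section{Proof of Theorem \ref{thm:utility}}\label{app:utility}

\subsection{Main argument}

In a given stage, write $y_i=\bar y_i+y_i^\circ$, where $\bar y_i$ is the mean of $y_i$ over the noise in $z_i$. Given everything drawn before $z_i$, the coordinates of $y_i^\circ$ are independent, centered and bounded by $2\tau/\eta=2\zeta/P$. Consider these conditions.
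\begin{enumerate}
\item[(E1)] The conclusion of Lemma \ref{lem:reference}(c) holds.
\item[(E2)] Every standard Gaussian coordinate used in a release has magnitude at most $A\sqrt L$.
\item[(E3)] Every shift satisfies $b_i\le\eta/16$.
\item[(E4)] In every stage, $|\ip{y_i^\circ,v_j}|\le\zeta/2$ and $\|E[y_i^\circ]\|\le\zeta\xi$ for all $i\in\cI$ and $j\le d$.
\end{enumerate}
Conditions (E2)--(E4) consist of $O(d^2L^2)$ inequalities. By Gaussian and exponential tails and Lemma \ref{lem:tails}(a), each fails with probability at most $e^{-cAL}$. So all four conditions hold with probability at least $1-\delta/4$.

For the analysis, we halt the algorithm at the first violation and set $\cI=\cU=\emptyset$. All expectations refer to this halted process. By (E2) and \eqref{eq:facts}, each scalar released at noise $\sigma$ is accurate to $\eta/100$.

By (E1) and (E2), the initial set $\cU$ contains a label for every weight $\lambda_j\ge1$. Each $l\in\cU$ has $\|\tilde v_l\|\ge1-2A\sigma\sqrt L$. Rename the labels so that $l$ is matched to $v_l$. Then $|\cU|\le d$, and every $l\in\cU$ satisfies
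\begin{equation}\label{eq:init}
\lambda_l>\tfrac12,\qquad\|\tilde v_l-v_l\|\le C(\xi+A\sigma\sqrt L)\le\eta/P\le\eta/100 .
\end{equation}
The bound on the weights follows from \eqref{eq:init}, (E2) and \eqref{eq:abs}.

If the algorithm stops at line \ref{line:direct}, the error is at most $C(\xi+A\sigma\sqrt{dL})=O(\xi+L^2\alpha\sqrt d)$, which proves the theorem in that case. Otherwise $\xi+\alpha\sqrt d>2\sqrt{\alpha+\xi}$. This forces $\alpha>1/d$, and so $\eta\ge d^{-1/2}$. We assume this from now on.

By \eqref{eq:init}, the Test step satisfies
\begin{equation}\label{eq:test}
l\text{ passes}\ \Rightarrow\ \|w_l-v_l\|\le0.12\eta,\qquad l\text{ fails}\ \Rightarrow\ \|w_l-v_l\|\ge0.08\eta .
\end{equation}
We measure the error at the start of a stage by
\[
Z=\Big(\sum_{l\in\cI}\min\{\|w_l-v_l\|,\eta\}^2\Big)^{1/2}.
\]
The next lemma shows that a stage adds little error and does not amplify the error already present.

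\begin{lem}[One stage]\label{lem:stage}
Let $Z$ and $Z^+$ be the errors at the start of two consecutive stages of a round, and let $\cI$ be the set of labels at the start of the first. Then $Z^+\le Z+Q$ for a random variable $Q\ge0$ with $\E[Q^2\mid\text{past}]\le C\eta^2|\cI|/P^2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
First consider a label that exits at scale $\tau$. Put $B=A\sqrt L$. Each coordinate of $z_l$ is within $B\tau$ of the corresponding coordinate $x$ of $w_l$. If the coordinate is kept, then $|x|>B\tau$ and its error is at most $B\tau$. If it is zeroed, then $|x|\le3B\tau$ and its error is $|x|$. In both cases the error is at most $3B\min\{|x|,\tau\}$. Since $m_l<\eta$,
\[
\|\hat v_l-v_l\|\le3B\|\clip_\tau(w_l)\|+0.12\eta\le4B\eta=O\big(L^{9/2}\sqrt{\alpha+\xi}\big).
\]

It remains to show that every label exits. In the last stage of a round, $\|\clip_\tau(w_l)\|\le\tau\sqrt d\le\sigma$, so every label that passes the Test exits. A label therefore stays in $\cU$ only if it fails some Test in that round.

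Condition on the start of a round with $n=|\cU|$. Let $Z_0,\dots,Z_J$ be the errors at the starts of its stages. By \eqref{eq:init}, $Z_0\le\eta\sqrt n/P$. Lemma \ref{lem:stage} and Minkowski's inequality give $\E Z_q^2\le C(q+1)^2\eta^2n/P^2$. By \eqref{eq:test}, at most $CZ_q^2/\eta^2$ labels fail in stage $q$. The expected number of labels left after the round is thus at most
\[
C(J+1)^3n/P^2\le Cn/A^2\le n/2 .
\]
After $\lceil\log_2(4d/\delta)\rceil$ rounds, the expected size of $\cU$ is at most $\delta/4$. Adding the probability of halting shows that all labels exit with probability at least $1-\delta$.

There are $O(L^2)$ stages, and each solves one convex program of polynomial size. This gives the running time.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stage}}

Below, $\cI$ is the set of labels that remain after the Test and Exit steps. If the process halts during the stage, take $Q=0$.

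\paragraph{The sign vectors correlate with their components.}
Let $\phi(x)=\tau\operatorname{erf}(x/(\tau\sqrt2))$, applied coordinatewise, so that $\bar y_l=\phi(w_l)/m_l$. The function $\phi$ is odd, and it is concave on $[0,\infty)$ with $\phi'(0)<1$ and $\phi(\tau)>0.68\tau$. Hence
\[
0.68\min\{|x|,\tau\}\le|\phi(x)|\le\min\{|x|,\tau\}.
\]
Since $m_l\ge\eta$, we have $0.99m_l\le\|\clip_\tau(w_l)\|\le1.01m_l$. It follows that $\|\bar y_l\|\le1.01$ and $\ip{\bar y_l,w_l}\ge0.66\eta$. By \eqref{eq:test}, $\ip{\bar y_l,v_l}\ge0.53\eta$. With (E4) and $\zeta\le\eta/100$, this gives
\begin{equation}\label{eq:corr}
\ip{y_l,v_l}-\zeta\ge\eta/2 .
\end{equation}

\paragraph{The noiseless measurement.}
Let $K^0$ be the Gibbs measurement obtained by replacing $T$ with $T_0$, keeping the same $y_i$ and $b_i$. Its matrices $H_i$ are diagonal in the basis $(v_j)$. Their eigenvalues are $ta_{ij}$, where
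\[
a_{0j}=0,\qquad a_{ij}=\lambda_j\big(\ip{y_i,v_j}-\zeta\big)+b_i-\eta/8\quad(i\in\cI).
\]
By Theorem \ref{thm:gibbs}(c), $K_i^0v_j=\sqrt{p_{ij}}\,v_j$ with $p_{ij}=e^{ta_{ij}}/\sum_{i'}e^{ta_{i'j}}$.

For $i\in\cI$, let $N_i=\{j:\ip{y_i,v_j}>\zeta\}$. By (E4), each $j\in N_i$ has $\ip{\bar y_i,v_j}>\zeta/2$, so Bessel's inequality bounds $|N_i|$. For $j\notin N_i$, (E3) gives $a_{ij}\le-\eta/16$, and so $p_{ij}\le e^{-t\eta/16}\le1/d$. Therefore
\begin{equation}\label{eq:rank}
|N_i|\le4.1/\zeta^2,\qquad\|K_i^0\|_F^2\le|N_i|+1\le5/\zeta^2 .
\end{equation}

For $l\in\cI$, let $i(l)$ be the index $i\in\cI$ that maximizes $a_{il}$. By \eqref{eq:corr} and $\lambda_l>1/2$, we have $a_{i(l),l}\ge a_{ll}\ge\eta/8$. In particular $l\in N_{i(l)}$.

Put $\gamma=\nu/P^2$, so that $t\gamma=AL$. Call $l$ \emph{clear} if $a_{i(l),l}\ge a_{il}+\gamma$ for all $i\in\cI\setminus\{i(l)\}$. The same margin holds over $a_{0l}=0$, since $\gamma\le\eta/8$. By Lemma \ref{lem:shift}, each label fails to be clear with probability at most $1/P^2$ over the shifts. For a clear label,
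\begin{equation}\label{eq:clear}
\|K^0_{i(l)}v_l-v_l\|\le1-p_{i(l),l}\le de^{-AL}\le\eta/P ,
\end{equation}
where the last step uses $\eta\ge d^{-1/2}$.

\paragraph{The effect of the noise $E$.}
The matrices that define $K$ and $K^0$ differ by $D_0=0$ and
\[
D_i=tE[\bar y_i]+t\big(E[y_i^\circ]-\zeta(|T|-|T_0|)\big).
\]
The first term has Frobenius norm at most $1.01t\xi$. By (E4) and \eqref{eq:abs}, the second has spectral norm at most $Ct\zeta L\xi$. So $\|D_i\|\le2$ by \eqref{eq:facts}, and $\|D_iK_i^0\|_F\le CtL\xi\le\eta/P$ by \eqref{eq:rank} and \eqref{eq:facts}. Put $f_l^2=\sum_i\|(K_i-K_i^0)v_l\|^2$. Orthonormality of the $v_l$ and Theorem \ref{thm:gibbs}(b) give
\begin{equation}\label{eq:noise}
\sum_{l\in\cI}f_l^2\le\|K-K^0\|_F^2\le\eta^2|\cI|/P^2 .
\end{equation}

\paragraph{Routing.}
Call $l$ \emph{regular} if it is clear and $f_l\le0.01$. By the bounds above, the expected number of irregular labels is at most $C|\cI|/P^2$.

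For a regular label, \eqref{eq:init} and \eqref{eq:clear} give $\|K_{i(l)}\tilde v_l\|\ge0.97$. Since $\sum_i\|K_i\tilde v_l\|^2\le1$, all other values are below $0.25$. Thus $\pi(l)=i(l)$.

The regular labels routed to $i$ lie in $N_i$, so there are at most $4.1/\zeta^2\le1/(2L\tau^2)$ of them. A group that exceeds the size limit therefore has more irregular labels than regular ones. Call $l$ \emph{good} if it is regular and its group is within the limit. The expected number of labels that are not good is at most $C|\cI|/P^2$.

\paragraph{Filtering.}
Let $V_\cI=(v_l)_{l\in\cI}$. All labels in $\cI$ passed the Test, so $\|W-V_\cI\|_F\le Z$. Since $\Pi(V_\cI)=V_\cI$, the columns $\bar w_l$ of $\Pi(W)$ satisfy $\sum_l\|\bar w_l-v_l\|^2\le Z^2$.

Write $u_l=\bar w_l+\tau g_l$. Put $q_l=\eta/P+f_l+\tau\|K_{i(l)}g_l\|$ if $l$ is good, and $q_l=\eta$ otherwise. By \eqref{eq:clear} and $\|K_i\|\le1$, the new vector $w_l^+$ satisfies
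\[
\min\{\|w_l^+-v_l\|,\eta\}\le\|\bar w_l-v_l\|+q_l .
\]
So $Z^+\le Z+Q$ with $Q^2=\sum_lq_l^2$.

The vectors $g_l$ are independent of $K$ and of the routing. Each $i$ equals $i(l)$ for at most $5/\zeta^2$ labels. By \eqref{eq:rank} and \eqref{eq:noise},
\[
\E_g\sum_{l\text{ good}}\tau^2\|K_{i(l)}g_l\|^2=\tau^2\sum_{l\text{ good}}\|K_{i(l)}\|_F^2\le\frac{10\tau^2}{\zeta^2}\big(|\cI|+\|K-K^0\|_F^2\big)\le\frac{20\eta^2|\cI|}{P^2}.
\]
Together with \eqref{eq:noise} and the bound on labels that are not good, this gives $\E Q^2\le C\eta^2|\cI|/P^2$.\qed

\section{Proof of Lemma \ref{lem:reference}}\label{app:reference}

We first equalize the large weights. We then list the stable eigenvectors of the resulting tensor. Each is multiplied by a cutoff, so that eigenvectors enter and leave the list continuously.

\paragraph{Step 1: equalizing the weights.}
Fix an odd $C^3$ function $h:\R\to[-1,1]$ that is nondecreasing, equals $0$ on $[0,1/2]$, and equals $1$ on $[1,\infty)$. Let $\psi(x)=h(x)/x$, with $\psi(0)=0$, and let $G=\psi(|T|)$. Then $\|G\|\le2$. Let $M$ be the possibly asymmetric tensor with $M_{(1)}=GT_{(1)}$. This applies $h$ to the singular values of $T_{(1)}$.

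Average $M$ over the permutations of its modes, and project the result in Frobenius norm onto the symmetric tensors with $\|\cdot\|_\flat\le2$. Call the result $S$. By Lemma \ref{lem:functions}(a), the map $T\mapsto S$ is $C$-Lipschitz in Frobenius norm.

Under Assumption \ref{asmp}, put $S_0=\sum_jh(\lambda_j)v_j^{\otimes3}$. We claim that
\begin{equation}\label{eq:S0}
\|S-S_0\|_\flat\le C\xi .
\end{equation}
Lemma \ref{lem:functions}(c) gives $\|(M-S_0)_{(1)}\|\le C\xi$. For the other two unfoldings, write
\[
M-S_0=E(G,I,I)+\sum_jp_j\otimes v_j\otimes v_j,\qquad p_j=\lambda_jGv_j-h(\lambda_j)v_j .
\]
Every unfolding of $E(G,I,I)$ has norm at most $2\xi$. Applying the first unfolding of this identity to $v_j\otimes v_j$ gives $\|p_j\|\le C\xi$. The vectors $p_j\otimes v_j$ are orthogonal, so the second and third unfoldings of the sum have norm $\max_j\|p_j\|$. The symmetrized $M$ is therefore within $C\xi$ of $S_0$. Since $\|S_0\|_\flat\le1$, the projection leaves it unchanged. This proves \eqref{eq:S0}.

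Steps 2 to 5 apply to every symmetric $S$ with $\|S\|_\flat\le2$.

\paragraph{Step 2: local contraction.}
For a unit vector $w$ and a vector $x$, define
\[
\mu(w)=S(w,w,w),\qquad\rho(w)=\|S[w]-\mu(w)ww^\top\|_F,\qquad F(x)=\frac{S[x]x}{\|S[x]x\|}.
\]
The functions $\mu$ and $\rho$ are $C$-Lipschitz on the sphere. Replacing $S$ by $S'$ changes each by at most $\|(S-S')[w]\|_F$. There is an absolute constant $r_0\in(0,1)$ with the following property.

\begin{quote}
($*$) If $\mu(w)\ge1/4$ and $\rho(w)\le r_0/16$, then $F$ is a $\frac12$-contraction of the closed ball $B(w,r_0)$ into itself. Its fixed point is within $2\|F(w)-w\|\le16\rho(w)$ of $w$.
\end{quote}

Indeed, on this ball $\|S[x]-\mu(w)ww^\top\|_F\le3r_0$. So $S[x]x=\mu(w)w+O(r_0)$ and $F(x)=w+O(r_0)$. The Jacobian $2(I-F(x)F(x)^\top)S[x]/\|S[x]x\|$ then has norm $O(r_0)$, which is at most $1/2$ for small $r_0$. Finally, $\|F(w)-w\|\le2\rho(w)/\mu(w)\le8\rho(w)\le r_0/2$.

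\paragraph{Step 3: peaks.}
Let $c_0=r_0/1000$. A \emph{peak} is a fixed point $w$ of $F$ with $\mu(w)\ge1/2$ and $\rho(w)\le c_0$. It satisfies $S[w]w=\mu(w)w$. By ($*$), distinct peaks are more than $r_0$ apart, so there are finitely many, say $w_1,\dots,w_n$. We claim that
\begin{equation}\label{eq:frame}
n\le2d,\qquad\|(w_1,\dots,w_n)\|\le6 .
\end{equation}

Write $\mu_j=\mu(w_j)\in[1/2,2]$, $R_j=S[w_j]-\mu_jw_jw_j^\top$ and $\Gamma_{jl}=\ip{w_j,w_l}$. Let $j\ne l$. The identity $S[w_j]w_l=S[w_l]w_j$ gives $|\Gamma_{jl}|\,\|\mu_jw_j-\mu_lw_l\|\le2c_0$. The norm here is at least $\sqrt{\mu_j\mu_l}\,\|w_j-w_l\|\ge r_0/2$. So $|\Gamma_{jl}|\le1/8$, and
\[
|\ip{R_l,w_jw_j^\top}|=|\mu_j\Gamma_{jl}-\mu_l\Gamma_{jl}^2|\ge|\Gamma_{jl}|/4 .
\]
Let $Y$ be the matrix with columns $w_j\otimes w_j$. Squaring and summing over $j$ gives $\sum_{j\ne l}\Gamma_{jl}^2\le16c_0^2\|Y\|^2$. The entries of $Y^\top Y$ are $\Gamma_{jl}^2$, so Gershgorin's theorem gives $\|Y\|^2\le1+16c_0^2\|Y\|^2$. Hence $\|Y\|^2\le2$ and $\|\Gamma\|_F^2\le2n$.

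The matrix $\Gamma$ has trace $n$ and rank at most $d$, so $\|\Gamma\|_F^2\ge n^2/d$. This gives $n\le2d$. The columns of $S_{(1)}Y$ are $\mu_jw_j$, so $\|(w_1,\dots,w_n)\|\le4\sqrt2<6$.

\paragraph{Step 4: a stable list.}
Define
\[
\chi(w)=\max\big\{0,\ \min\{1,\ 10\mu(w)-7,\ 2-4\rho(w)/c_0\}\big\}.
\]
Let $V^*(S)$ have the columns $\chi(w)w$, over all peaks $w$, padded with zeros to $2d$ columns.

Let $\|S-S'\|_F\le Cs$, and let $w$ be a peak of $S$ with $\chi(w)>0$. Then $\mu(w)>0.7$ and $\rho(w)<c_0/2$. Put $d_w=\|(S-S')[w]\|_F\le Cs$. Apply ($*$) to $S'$ at $w$. It gives a fixed point $w'$ of $F'$ with $\|w'-w\|\le2\|F'(w)-F(w)\|\le Cd_w$. The values $\mu'(w')$ and $\rho'(w')$ are within $Cd_w$ of $\mu(w)$ and $\rho(w)$. So $w'$ is a peak of $S'$, and $\|\chi(w)w-\chi'(w')w'\|\le Cd_w$. The same holds with $S$ and $S'$ exchanged.

Pair a peak of $S$ with a peak of $S'$ when their distance is below $r_0/2$. This is a matching, and every unmatched peak has cutoff zero. By \eqref{eq:frame}, the sum of $d_w^2$ over the peaks of either tensor is at most $36\|S-S'\|_F^2$. Hence $\|V^*(S)-V^*(S')\|_F\le Cs$ after a permutation of columns.

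\paragraph{Step 5: computing the list.}
A \emph{trial} draws $g\sim\mathcal N(0,I)$ and takes a unit eigenvector $x$ for the largest eigenvalue of $S[g]$. It applies $F$ to each of $\pm x$ for $\lceil\log_2(4d/s)\rceil$ steps, abandoning a start if $F$ is undefined. It keeps an endpoint $x'$ if
\[
\mu(x')\ge0.6,\qquad\rho(x')\le3c_0/4,\qquad\|F(x')-x'\|\le s/d .
\]
By ($*$), every kept point is within $2s/d$ of a peak.

Let $w$ be a peak with $\chi(w)>0$, and write $g=aw+g^\perp$ with $g^\perp\perp w$. By Jensen's inequality and Lemma \ref{lem:tails}(a), $\E\|S[g^\perp]\|\le\E\|S[g]\|\le C\sqrt{\ln(2d)}$. The standard Gaussian $a$ is independent of $g^\perp$. So with probability at least $(2d)^{-C}$, we have $a>0$ and $\|S[g^\perp]\|\le c_0a$. Then $\|S[g]/a-\mu(w)ww^\top\|\le2c_0$. By the Davis--Kahan theorem, one of $\pm x$ is within $12c_0<r_0$ of $w$. Its endpoint is within $s/(4d)$ of $w$, and it is kept.

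Run $(2d)^CL$ trials. With probability at least $1-\delta/8$, they find every peak with positive cutoff. Discard any kept point that is within $r_0/2$ of an earlier one. Let $\tilde V$ have the columns $\chi(x')x'$, padded with zeros to $2d$ columns and placed in uniformly random order.

The matrix $\tilde V$ is always within $Cs$ in Frobenius norm of a column permutation of $V^*(S)$ with some columns zeroed. This gives (a). When the search succeeds, no column needs to be zeroed. Step 4 then gives (b): align the two lists, and apply the same random permutation to both.

\paragraph{Step 6: accuracy.}
Assume \eqref{eq:S0}. Then $|\mu(v_j)-h(\lambda_j)|\le C\xi$ and $\rho(v_j)\le C\xi$ for every $j$. If $h(\lambda_j)\ge0.4$, then by ($*$) the ball $B(v_j,r_0)$ contains exactly one fixed point, and it is within $C\xi$ of $v_j$. If $\lambda_j\ge1$, this point is a peak, and $\chi=1$ on all unit vectors within $2s$ of it.

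Conversely, let $w$ be a peak. Then $\|S_0[w]-\mu(w)ww^\top\|\le2c_0$. The matrix $S_0[w]$ has eigenvectors $v_j$ with eigenvalues $h(\lambda_j)\ip{w,v_j}$. The largest eigenvalue is at least $0.4$. For the corresponding $j$, we get $h(\lambda_j)\ge0.4$ and $\ip{w,v_j}>0$, and Davis--Kahan gives $\|w-v_j\|\le12c_0$. So $w$ is the fixed point attached to $v_j$, and $\lambda_j>1/2$. This proves (c).\qed

\section{Proof of Corollary \ref{cor:ext}}\label{app:cor}

In each part we split $(\eps,\delta)$ evenly among logarithmically many calls.

(a) Run Algorithm \ref{alg} at the levels $\lambda=\Lambda,\Lambda/2,\dots$, with $\xi=\beta/\lambda$. Continue as long as Theorem \ref{thm:utility} applies and gives error at most $1/4$. This reaches a level $\tilde O(\beta)$. Estimates of the same component are within $1/2$ of each other, and estimates of different components are at least $\sqrt2-1/2$ apart. So we can group the estimates by component. Keep the estimate from the highest level in each group. That level satisfies $\lambda_j/2\le\lambda\le2\lambda_j$, and Theorem \ref{thm:utility} gives both bounds.

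(b) Contract $p-3$ modes of $T$ with independent, uniformly random sign vectors $\omega_1,\dots,\omega_{p-3}$. This does not increase $\ell_1$ distances. The result is a symmetric third-order tensor with components $\pm v_j$ and weights $\lambda_j\prod_q|\ip{\omega_q,v_j}|$. By the Paley--Zygmund inequality, each factor is at least $1/2$ with probability at least $3/16$. By Lemma \ref{lem:tails}(a), with high probability each contraction multiplies the largest unfolding norm of the noise by $O(\sqrt L)$. Run Algorithm \ref{alg} at level $\lambda/2^{p-3}$. Repeating this $O(L)$ times finds every $v_j$ with $\lambda_j\ge\lambda$. Merge duplicates, up to sign, as in (a).

(c) Algorithm \ref{alg} gives public estimates $\hat v_l$ with error at most $r=c/\kappa$. Find vectors $u_l$ with $\|u_l-\hat v_l\|\le r$ whose matrix has squared row norms at most $\mu_0k/d$, and stop if there are none. This is a convex problem in public data, and the true components are feasible.

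The map $T\mapsto(T[u_l]u_l)_l$ has sensitivity at most $\max_{a,b}(\sum_l(u_l)_a^2(u_l)_b^2)^{1/2}\le\mu_0k/d$. Release it by the Gaussian mechanism and normalize each vector. Since $\|u_l-v_l\|\le2r$, the vector $T[u_l]u_l$ is within $4\kappa\lambda r^2$ of $\lambda_l\ip{u_l,v_l}^2v_l$. The new error is at most
\[
C\kappa r^2+\tilde O\Big(\frac{\mu_0k}{\eps\lambda\sqrt d}\Big).
\]
For small $c$, the first term is at most $r/4$. So $r$ can be halved as long as the second term is also at most $r/4$. This takes $O(\log(d\eps\lambda))$ steps.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use a standard reconstruction argument.

\begin{lem}\label{lem:signs}
Let $(T_z)$ be inputs indexed by $z\in\{\pm1\}^m$, such that flipping one sign changes $T_z$ by at most $1/\eps$ in $\ell_1$ norm. If $\delta\le\eps/100$, no $(\eps,\delta)$-private algorithm recovers all but $m/25$ signs of $z$ with probability at least $0.95$ for every $z$.
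\end{lem}

\begin{proof}
Take $z,z'$ that differ in one sign. Their inputs are joined by a path of $\lceil1/\eps\rceil\le2/\eps$ steps between neighbors. By group privacy, $\Pr_z[O]\le e^2\Pr_{z'}[O]+0.15$ for every event $O$, and conversely. Let $p,p'$ be the probabilities of getting that sign wrong on the two inputs. Then $1-p\le e^2p'+0.15$ and $1-p'\le e^2p+0.15$, so $(p+p')/2\ge0.1$. For uniform $z$, the expected fraction of wrong signs is therefore at least $0.1$. The stated guarantee would make it at most $0.04+0.05$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $k-1$ components to be the last $k-1$ coordinate vectors. We omit them from the notation. For $1\le m\le d-k$, $0<\theta\le1/2$ and $z\in\{\pm1\}^m$, let
\[
x_z=m^{-1/2}\sum_{a=1}^mz_ae_{a+1},\qquad v_z=\sqrt{1-\theta^2}\,e_1+\theta x_z .
\]
Suppose the remaining component is $v_z$. In a $(\theta/5)$-accurate list, the vector with the largest first coordinate is the one matched to $v_z$. Each wrong sign adds at least $\theta^2/m$ to its squared error, so it has at most $m/25$ wrong signs. By Lemma \ref{lem:signs}, we have $r>\theta/5$ whenever a flip changes the input by at most $1/\eps$.

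\emph{Noiseless inputs.} Take $T_z=\lambda v_z^{\otimes3}$, with $m=\min\{d-k,\lfloor1/\alpha\rfloor\}$ and $\theta=\alpha\sqrt m/24$. Then $\|v_z\|_1\le1+\theta\sqrt m\le2$. A flip changes $T_z$ by at most $3\lambda\|v_z\|_1^2\cdot2\theta/\sqrt m\le1/\eps$. Hence $r\ge c\min\{\sqrt\alpha,\alpha\sqrt d\}$.

\emph{Noisy inputs.} Let $\xi>0$. Take $m=d-k$, $\theta=\min\{\sqrt{\xi/5},\alpha\sqrt m/6\}$ and
\[
T_z=\lambda e_1^{\otimes3}+\lambda\theta\,(x_z\otimes e_1\otimes e_1+e_1\otimes x_z\otimes e_1+e_1\otimes e_1\otimes x_z).
\]
Expanding $v_z^{\otimes3}$ gives $\|T_z-\lambda v_z^{\otimes3}\|_F\le5\lambda\theta^2\le\xi\lambda$, so Assumption \ref{asmp} holds. A flip changes one symmetrized entry, by $6\lambda\theta/\sqrt m\le1/\eps$ in $\ell_1$ norm. Hence $r\ge c\min\{\sqrt\xi,\alpha\sqrt d\}$.

\emph{The bound without privacy.} Take unit vectors $v,v'$ in the span of $e_1,e_2$ with $\|v-v'\|=\xi/3$. Then $\|v^{\otimes3}-v'^{\otimes3}\|_F\le\xi$. The input $\lambda v^{\otimes3}$ satisfies Assumption \ref{asmp} with either vector as its component. With probability at least $0.9$ the output is accurate for both, so $r\ge\xi/6$.

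Together these give $r\ge c\,(\xi+\min\{\sqrt{\alpha+\xi},\alpha\sqrt d\})\ge c\,r_*$. When $\xi\ge\alpha$, the last two bounds suffice.
\end{proof}

\section{Technical lemmas}

\subsection{Matrix perturbation lemmas}

\begin{lem}\label{lem:functions}
Let $B,B'$ be symmetric $n\times n$ matrices.
\begin{enumerate}
\item[(a)] \cite{bhatia} If $f$ is $1$-Lipschitz, then $\|f(B)-f(B')\|_F\le\|B-B'\|_F$.
\item[(b)] \cite{davies,bhatia2} $\big\||B|-|B'|\big\|\le C\ln(2n)\,\|B-B'\|$.
\item[(c)] If $h'$ is $C^2$ with compact support, then $\|h(B)-h(B')\|\le C_h\|B-B'\|$.
\end{enumerate}
\end{lem}

Part (c) follows by Fourier inversion, since the transform of $h'$ is integrable and $\|e^{iuB}-e^{iuB'}\|\le|u|\,\|B-B'\|$.

We apply the lemma to the symmetric matrix $\left(\begin{smallmatrix}0&T_{(1)}\\T_{(1)}^\top&0\end{smallmatrix}\right)$. An odd function of it acts on the singular values in the off-diagonal blocks. An even function $f$ of it has $f(|T|)$ as its upper left block. Note that $\min\{|x|,4\}=|x|-\frac12|x-4|-\frac12|x+4|+4$. So for both $f(x)=|x|$ and $f(x)=\min\{|x|,4\}$,
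\begin{equation}\label{eq:abs}
\|f(|T|)-f(|T'|)\|_F\le\sqrt2\,\|T-T'\|_F,\qquad\|f(|T|)-f(|T'|)\|\le CL\,\|T-T'\|_\flat .
\end{equation}

\subsection{Tail inequalities}

\begin{lem}\label{lem:tails}
\begin{enumerate}
\item[(a)] \cite{tropp} Let $x_a$ be independent centered variables, either standard Gaussian or bounded by $1$. Let $B_a$ be fixed $n_1\times n_2$ matrices, and put $v^2=\max\{\|\sum_aB_aB_a^\top\|,\|\sum_aB_a^\top B_a\|\}$. Then
\[
\Pr\Big[\Big\|\sum_ax_aB_a\Big\|\ge u\Big]\le(n_1+n_2)\,e^{-u^2/(8v^2)}.
\]
For the slices $B_a=E[e_a]$ of a symmetric tensor, $v=\|E\|_\flat$.
\item[(b)] A centered Gaussian vector $g$ satisfies $\Pr[\|g\|>(1+u)(\E\|g\|^2)^{1/2}]\le e^{-u^2/2}$.
\end{enumerate}
\end{lem}

\begin{lem}[Exponential shifts, after \cite{mpx}]\label{lem:shift}
Let $a_1,\dots,a_n$ be reals, and let $b_1,\dots,b_n$ be independent exponential variables of mean $\nu$. With probability at least $1-\gamma/\nu$, the largest of the numbers $a_i+b_i$ exceeds all the others by at least $\gamma$.
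\end{lem}

\begin{proof}
For every real $x$, $\Pr[b_i>x+\gamma]\ge e^{-\gamma/\nu}\Pr[b_i>x]$. Conditioning on the other shifts, $i$ wins by $\gamma$ with at least $e^{-\gamma/\nu}$ times the probability that it wins. Sum over $i$.
\end{proof}

\begin{lem}[Adaptive Gaussian releases]\label{lem:compose}
Let two processes generate transcripts from identically distributed public randomness and at most $N$ Gaussian releases. In release $q$, the means $f_q,f_q'$ and the common noise level $\sigma_q$ are functions of the earlier transcript. Suppose that under the first process, with probability at least $1-\delta_1$, we have $\|f_q-f_q'\|\le\varrho\sigma_q$ for all $q$. Then for every event $O$ and every $\delta_2\in(0,1)$,
\[
\Pr[O]\le e^{\eps_0}{\Pr}'[O]+\delta_1+\delta_2,\qquad\eps_0=N\varrho^2/2+\varrho\sqrt{2N\ln(1/\delta_2)} .
\]
\end{lem}

\begin{proof}
Let $a_q=(f_q-f_q')/\sigma_q$, and let $g_q$ be the standardized noise in release $q$. Under the first process, the log-likelihood ratio is $\sum_q(\ip{a_q,g_q}+\|a_q\|^2/2)$. Replace $a_q$ by zero whenever $\|a_q\|>\varrho$. This changes the sum with probability at most $\delta_1$. After the replacement, $\sum_q\ip{a_q,g_q}$ is a martingale with sub-Gaussian variance parameter $N\varrho^2$. So the log-likelihood ratio exceeds $\eps_0$ with probability at most $\delta_1+\delta_2$, which gives the claim.
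\end{proof}

\end{document}
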